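# THE VALUE OF TIME STAMPS IN SERVICE RATE CONTROL WITH A LONG DEADLINE

Claude

*Autonomous unpublished manuscript*

The server of a discrete-time queue with Bernoulli arrivals chooses among finitely many geometric service rates. A customer who waits $L$ or more slots is late. We consider stable policies whose average cost is within $e^{-EL}$ of the least cost of stability. Under a nondegeneracy assumption on the costs, we find the best exponential rate at which the frequency of late customers can decay as $L\to\infty$. A policy that records only the queue length, at most three cumulative sum counters, and one bit attains this rate. Except in one trivial case, stationary rules based on the queue length alone, or on the age of the oldest customer alone, are exponentially worse on an interval of values of $E$. We also show that the constrained problem may have no stationary solution.

## 1. INTRODUCTION

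A single server works in discrete time and serves customers in order of arrival. A customer arrives in each slot with probability $p\in(0,1)$. When the system is nonempty, the controller chooses a service rate $r$ from a finite set $A\subset(0,1)$ and pays $C(r)>0$. An empty system has rate $0$, with $C(0)=0$. The fastest rate $d=\max A$ exceeds $p$.

Sennott [11, Sect. 7] minimizes the average service cost subject to a bound on the frequency of customers who wait at least $L$ slots. The state in [11] records which of the last $L$ slots brought a customer who is still waiting. This gives $2^L$ patterns, and the computations there take $L=3$. We ask what this information is worth when $L$ is large. How much must the controller remember, and what is lost by watching only the queue length or only the oldest customer?

We now make the model precise. Let $\xi_t$ be Bernoulli($p$) and $V_t$ uniform on $[0,1]$, all independent. Let $Q_t$ be the number of customers present at the start of slot $t$, and let $r_t$ be the rate used. Then
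$$\sigma_t=1\{V_t<r_t\},\qquad Q_{t+1}=Q_t+\xi_t-\sigma_t .$$
Write $\xi[k,l)=\sum_{k\le j<l}\xi_j$, and similarly $\sigma[k,l)$. Slot $t$ brings a *late* customer on the event
$$\Lambda_t=\{\xi_t=1,\ \sigma[t,t+L)<Q_t\}. \tag{1.1}$$
A policy $\theta$ may use the whole past and may randomize. Its average costs are
$$G_\theta=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\,C(r_t),\qquad K_\theta=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb P(\Lambda_t).$$
The constrained optimization problem (COP) is to minimize $G_\theta$ subject to $K_\theta\le K$.

We take $Q_0=0$. A policy extends to other initial states, with the same averages, by serving at rate $d$ until the system first empties. A policy is *stable* if $\mathbb EQ_n/n\to0$.

Section 2 gives our assumption on the costs and states the main theorem, which is proved in Sections 3 and 4. Section 5 compares the optimum with the two simpler classes of rules. Section 6 removes the stability requirement and shows that [11, Prop. 7.2] needs a further hypothesis. Section 7 applies the results to the data of [11].

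The tradeoff between service cost and *mean* delay, near the least cost of stability, is studied by Berry and Gallager [3], Neely [8], and Sukumaran [13]. Supittayapornpong and Neely [14] make both the excess cost and the loss rate exponentially small in the buffer size. Li and Chen [6] approximate the queue length tail under a given buffer-aware rule. Bekker et al. [2] find waiting time distributions when the speed depends on the wait of the first customer in line. Large deviations optimality for other queueing control problems is treated by Stolyar and Ramanan [12] and Atar et al. [1]. We know of no earlier determination of the optimal tradeoff between the cost exponent and the deadline exponent over all policies.

Our tools are classical. The counters are the cumulative sums of Page [10], and we bound them as in Kingman [5]. Neely [9] adds a different virtual queue to the backlog in order to control delay. Section 5 uses level crossing as in [2], and the discrete-time output theorem of Hsu and Burke [4].

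## 2. THE OPTIMAL EXPONENT

The following assumption is in force throughout.

**ASSUMPTION (R):** *There are $a<p<b$ in $A\cup\{0\}$ such that the line $\ell$ through $(a,C(a))$ and $(b,C(b))$ lies strictly below $C$ at every other point of $A\cup\{0\}$.*

It can fail only if $p$ is a corner of the lower convex envelope of $C$, or if three of the points $(r,C(r))$ are collinear. The slope $\ell'$ is positive, because $\ell(0)\le0<\ell(b)$. Put
$$G_*=\ell(p),\qquad U_\theta=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb P(r_t\notin\{a,b\}).$$
Note that idle slots contribute to $U_\theta$ when $a>0$. The letter $c$ denotes positive constants, not always the same, that do not depend on $L$ or $t$.

**LEMMA 2.1:** *There are constants $c_1,c_2>0$ such that every stable policy satisfies $c_1U_\theta\le G_\theta-G_*\le c_2U_\theta$, and every policy satisfies*
$$c_1U_\theta\le G_\theta-G_*+\ell'K_\theta. \tag{2.1}$$

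**PROOF:** Since $\sum_{t<n}\mathbb Er_t=np-\mathbb EQ_n$, we have
$$\sum_{t<n}\mathbb E\,[C(r_t)-\ell(r_t)]=\sum_{t<n}\mathbb E\,C(r_t)-nG_*+\ell'\,\mathbb EQ_n .$$
The function $C-\ell$ vanishes at $a$ and $b$ and is positive at the other rates. This gives the first claim. Every customer present at time $n$ is late, except possibly the oldest and those who arrived in the last $L-1$ slots. Thus $Q_n\le L+\sum_{t<n}1_{\Lambda_t}$, which gives (2.1). ■

For $E>0$, call a policy *$E$-admissible* if it is stable and $G_\theta\le G_*+e^{-EL}$. Let $K_L(E)$ be the infimum of $K_\theta$ over these policies.

For $r\in(0,1)$, $u\in[0,1]$, and $x\ge0$, define
$$I_r(u)=u\log\frac ur+(1-u)\log\frac{1-u}{1-r},$$
$$\varphi_r(x)=-\log(1-r+re^{-x})=\min_u\{I_r(u)+xu\}. \tag{2.2}$$
The function $\varphi_r$ is bounded, strictly increasing, and strictly concave, with $\varphi_r(0)=0$ and $\varphi_r'(0)=r$. It also increases with $r$. Put
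$$\eta=\log\frac{p(1-a)}{a(1-p)},\qquad \beta=\log\frac{b(1-p)}{p(1-b)},\qquad \delta=\log\frac{d(1-p)}{p(1-d)},$$
$$\bar\eta=\varphi_p(\eta)=\log\frac{1-a}{1-p},\qquad \bar\beta=\varphi_b(\beta)=\log\frac{1-p}{1-b},\qquad \bar\delta=\varphi_d(\delta)=\log\frac{1-p}{1-d}.$$
If $a=0$, we instead set $\eta=\bar\eta=\infty$. Note that $\bar\beta=\beta p+I_b(p)$ and $\bar\delta=\delta p+I_d(p)$.

The following maxima are over $\zeta\ge0$ and $\kappa\ge1$, and $\nu$ stands for $\kappa+\zeta/\eta$:
$$\begin{aligned}
T_1(E)&=\max\ \big[\min\{\nu\varphi_p(\zeta/\nu),\ \kappa\varphi_b(\zeta/\kappa),\ \varphi_d(\zeta)\}-(\nu-1)E\big],\\
T_2(E)&=\max_{\zeta\le\kappa\beta}\ \big[\min\{\kappa\varphi_b(\zeta/\kappa),\ \varphi_d(\zeta)\}-(\nu-1)E\big],\\
T_3(E)&=\max_{\zeta\le\min(\kappa\beta,\delta)}\ \big[\varphi_d(\zeta)-(\nu-1)E\big].
\end{aligned} \tag{2.3}$$
Let $T=\min\{T_1,T_2,T_3\}$, where $T_1$ is omitted if $a=0$. The maxima are attained because $\varphi_d$ is bounded. Each $T_i$ is finite, nonnegative, convex, and nonincreasing on $(0,\infty)$. Hence $T$ is continuous and nonincreasing.

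**THEOREM 2.2:** *Assume (R). For every $E>0$,*
$$\lim_{L\to\infty}-\frac1L\log K_L(E)=T(E).$$
*Every smaller exponent is achieved, for large $L$, by a deterministic $E$-admissible policy whose memory consists of $Q_t$, at most three cumulative sum counters, and one bit.*

The three terms correspond to three ways of becoming late:

1. A lull in arrivals follows the customer, and then service stalls.
2. A burst of arrivals precedes the customer, and then service stalls.
3. The same occurs, but the burst is so unlikely that the controller can already afford rate $d$.

The next lemma gives their prices. For $0\le n\le s$, write $I_r(n;s)=sI_r(n/s)$, with $I_r(0;0)=0$.

**LEMMA 2.3:** *$T_i(E)$ is the infimum in the problem (P$i$) below, in which all variables are nonnegative. The infima are unchanged if the strict inequalities are replaced by weak ones.*

(P1) *Minimize $\gamma+I_b(n_1;s_1)+I_d(n_2;s_2)$, where $\gamma=I_p(m;\tau)$ and $\tau+s_1+s_2=1$, subject to*
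$$\gamma+I_b(n_1;s_1)<E,\qquad m+n_1+n_2<(E-\gamma)/\eta .$$

(P2) *Minimize $\beta y+I_b(n_1;s_1)+I_d(n_2;s_2)$, where $s_1+s_2=1$, subject to*
$$\beta y+I_b(n_1;s_1)<E,\qquad n_1+n_2<E/\eta+y .$$

(P3) *Minimize $\beta y+\delta y'+I_d(n)$, subject to*
$$\beta y<E,\qquad n<E/\eta+y+y' .$$

**PROOF:** Each problem is convex and has a strictly feasible point. Moving toward that point shows that strict and weak inequalities give the same infimum. By Lagrange duality [7, Sect. 8.6], a convex program with finite value and a strictly feasible point has the same value as its dual.

Attach the multipliers $\kappa-1$ and $\zeta$ to the two constraints. The Lagrangian of (P1) is
$$[\nu I_p(m;\tau)+\zeta m]+[\kappa I_b(n_1;s_1)+\zeta n_1]+[I_d(n_2;s_2)+\zeta n_2]-(\nu-1)E .$$
Minimize over $m,n_1,n_2$ by (2.2), and then over $\tau,s_1,s_2$. This gives the first bracket in (2.3). The other two problems are treated in the same way. Minimizing over $y$ and $y'$ produces the restrictions $\zeta\le\kappa\beta$ and $\zeta\le\delta$. ■

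The exponent has a closed form at both ends of its range.

**LEMMA 2.4:** *Let $T_0(E)=\bar\delta-(\delta/\eta+\delta/\beta-1)E$.*

(i) *If $E/\eta+E/\beta<p$, then $T(E)\le T_0(E)$. Equality holds for all small $E$.*

(ii) *If $a>0$, then $T(E)>0$ exactly when $E<\eta p$. For $m<p$ close to $p$, we have $T(I_p(m)+\eta m)=I_p(m)$.*

(iii) *If $a=0$, then $T(E)=\bar\beta$ for $E\ge\bar\beta$. If also $b<d$, then $T(E)>\bar\beta$ for $E<\bar\beta$.*

**PROOF:** For (i), take $y=E/\beta$, $y'=p-E/\eta-E/\beta$, and $n=p$ in (P3). This gives $T_3\le T_0$. The pair $(\zeta,\kappa)=(\delta,\delta/\beta)$ gives $T_3\ge T_0$. Now fix $\zeta>\max(\delta,\bar\delta/p)$, and then fix a large $\kappa$. All entries of the minima in (2.3) exceed $\bar\delta$. Hence $T_1$ and $T_2$ exceed $\bar\delta\ge T_0$ for small $E$.

For (ii), take $\kappa=1$ and $\zeta$ small. This pair is allowed in all three maxima, and the smallest entry is $\nu\varphi_p(\zeta/\nu)=p\zeta+O(\zeta^2)$. Hence $T(E)>0$ for $E<\eta p$. Next let $E=I_p(m)+\eta m$ and $x=-I_p'(m)$, and choose $\zeta=\eta x/(\eta-x)$, so that $\zeta/\nu=x$. For $m$ close to $p$,
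$$T(E)\ge\nu\,(I_p(m)+xm)-(\nu-1)E=I_p(m).$$
Taking $\tau=1$ in (P1) gives the reverse inequality. With $m=p$, it gives $T(\eta p)=0$.

For (iii), the pair $(\beta,1)$ gives $T\ge\bar\beta$. If $E\ge\bar\beta$, the point $y=n_1=p$, $s_1=1$ of (P2) gives equality. If $b<d$, take $\kappa$ slightly above $1$ and $\zeta=\kappa\beta$. Then $\zeta\le\delta$ and $\varphi_d(\zeta)\ge\kappa\bar\beta$, so $T(E)\ge\bar\beta+(\kappa-1)(\bar\beta-E)$. ■

## 3. A BOUND FOR ALL POLICIES

In this section $0\le a<p<b\le d$ may be any numbers, and $T$ is formed from them as above. The rates $r_t$ may take any values in $[0,d]$, provided $r_t=0$ when $Q_t=0$. We need this freedom in Section 5.

A *phase* $(\alpha,r,u)$ of length $s$ is a block of $\lfloor sL\rfloor$ slots in which the input law is changed as follows. The variable $\xi_j$ has mean $\alpha$. The variable $V_j$ has density $u/r$ on $[0,r)$ and $(1-u)/(1-r)$ on $[r,1]$. The *price* of the phase is $s(I_p(\alpha)+I_r(u))$.

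Suppose finitely many phases, of total price $\gamma$, are run from some fixed time, and let $\tilde{\mathbb P}$ be the resulting law. Under $\tilde{\mathbb P}$, the log likelihood ratio is a sum of $O(L)$ independent bounded terms, with mean $\gamma L+O(1)$. Hence, for fixed $\varepsilon>0$ and any event $B$ determined by the end of the phases,
$$\tilde{\mathbb P}(B)\ge\varepsilon\quad\text{implies}\quad \mathbb P(B)\ge e^{-\gamma L-o(L)}. \tag{3.1}$$
This is uniform in the policy and the starting time, and it holds conditionally on the past. Forcing an arrival in one additional slot does not affect it.

**LEMMA 3.1:** *Let $a>0$ and $0\le x<x'$. Given any history with $Q_t\le xL$, the probability that $r_j<a$ in one of the next $x'L/(p-a)$ slots is at least $e^{-\eta x'L-o(L)}$.*

**PROOF:** Run the phase $(a,a,p)$ with length $x'/(p-a)$. Its price is $\eta x'$, because $I_p(a)+I_a(p)=\eta(p-a)$. If $r_j\ge a$ throughout, the queue falls by at least $\sum(1\{V_j<a\}-\xi_j)$. With $\tilde{\mathbb P}$-probability tending to $1$, this sum exceeds $xL$, and such a fall is impossible. Now apply (3.1). ■

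**PROPOSITION 3.2:** *Suppose that, along a sequence $L\to\infty$, policies $\theta=\theta_L$ satisfy*
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb P(r_t\notin[a,b])\le e^{-EL+o(L)}.$$
*Then $K_\theta\ge e^{-T(E)L-o(L)}$.*

**PROOF:** Apply Markov's inequality to the two time averages. This gives a time $t=t(L)$ such that
$$\sum_{t\le j<t+L^2}\mathbb P(r_j\notin[a,b])\le e^{-EL+o(L)},\qquad \sum_{t\le j<t+L^2}\mathbb P(\Lambda_j)\le3L^2\big(K_\theta+e^{-L^2}\big). \tag{3.2}$$

Run phases from time $t$. If those run so far have total price $\gamma<E$, then the following hold with $\tilde{\mathbb P}$-probability tending to $1$.

(a) All rates used during these phases lie in $[a,b]$.

(b) At their end $Q>xL$, for any fixed $x<(E-\gamma)/\eta$.

Failure of (a) would contradict (3.1) and (3.2). Statement (b) is trivial for $x<0$, which covers the case $a=0$. Otherwise, its failure along a subsequence gives $\mathbb P(Q\le xL)\ge e^{-\gamma L-o(L)}$. Lemma 3.1, with $\gamma+\eta x'<E$, then contradicts (3.2).

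Fix a strictly feasible point of one of the three problems. We construct phases whose total price is its objective value, and which produce a late customer with $\tilde{\mathbb P}$-probability tending to $1$. Phases of length zero are omitted.

For (P1), force an arrival in slot $t$. Then run the phases $(m/\tau,b,b)$, $(p,b,n_1/s_1)$, and $(p,d,n_2/s_2)$, with lengths $\tau,s_1,s_2$. Let $t'$ be the end of the first phase. By (b), there is $\varepsilon>0$ such that
$$Q_t-\sigma[t,t')=Q_{t'}-\xi[t,t')>(n_1+n_2+\varepsilon)L .$$
By (a), the rate is at most $b$ in the second phase. It is at most $d$ in the third. Hence $\sigma[t',t+L)\le(n_1+n_2)L+o(L)$, and $\Lambda_t$ occurs.

For (P2), statement (b) with $\gamma=0$ gives $Q_t>(E/\eta-\varepsilon)L$ for any $\varepsilon>0$. Run the phase $(b,b,p)$ with length $y/(b-p)$. Its price is $\beta y$, and by (a) it raises the queue by at least $yL-o(L)$. Now force an arrival and run the last two phases used for (P1). By (a), they contain at most $(n_1+n_2)L+o(L)$ services, so this customer is late.

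For (P3), begin in the same way. Continue with the phase $(d,d,p)$ of length $y'/(d-p)$. Its price is $\delta y'$, and it raises the queue by at least $y'L-o(L)$. Force an arrival and run $(p,d,n)$ with length $1$. This customer is again late.

The result follows from (3.1), the second part of (3.2), and Lemma 2.3. ■

## 4. A POLICY ATTAINING THE EXPONENT

Put $g_r(x,\sigma)=\varphi_r(x)-x\sigma$. If $\sigma$ is Bernoulli($r$), then $\mathbb E\exp g_r(x,\sigma)=1$. The variables
$$\eta(1\{V_j<a\}-\xi_j)\ \ (a>0),\qquad \beta(\xi_j-1\{V_j<b\}),\qquad \delta(\xi_j-1\{V_j<d\}) \tag{4.1}$$
also have exponential mean $1$. The following fact is obtained by conditioning on $W'$.

**LEMMA 4.1:** *Let $W$ and $W'$ be independent, with $\mathbb P(W\ge z)\le ce^{-z}$ for all real $z$ and $\mathbb Ee^{W'}\le1$. Then $\mathbb P(W+W'\ge z)\le ce^{-z}$ for all $z$.*

In our applications, $W$ is determined by the past of a fixed slot, and $W'$ is a sum of the above terms over fixed later slots. On an event where $r_j\ge r$, we first replace $\sigma_j$ by $1\{V_j<r\}$. This can only increase the sum, and it provides the independence.

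Fix $E$, and put $h=EL$, $q=h/\eta$, and $R_t=\beta(Q_t-q)^+$. Let $(\zeta_i,\kappa_i)$ attain $T_i(E)$, and let $\nu_i=\kappa_i+\zeta_i/\eta$.

**DEFINITION 4.2:** *Slot $t$ is* calm *if $Q_t=0$ or $\eta Q_t+Z_t<h$. The counters $Z,X,Y$ start at $0$, and*
$$Z_{t+1}=\big(Z_t+g_p(\zeta_1/\nu_1,\xi_t)\big)^+ .$$
*If slot $t$ is calm, then $X_{t+1}=Z_t$ and $Y_{t+1}=R_{t+1}$. Otherwise*
$$X_{t+1}=X_t+g_b(\zeta_1/\kappa_1,\sigma_t),\qquad Y_{t+1}=\max\{R_{t+1},\ Y_t+g_b(\zeta_2/\kappa_2,\sigma_t)\}.$$
*An* alarm *rings in slot $t$ if the slot is not calm and $\max(X_t,Y_t)\ge h$.*

*The policy $\theta(E,L)$ uses rate $a$ in nonempty calm slots. It uses rate $d$ from an alarm until the next calm slot, and rate $b$ in the remaining nonempty slots. If $a=0$, then $Z$ and $X$ are dropped, and calm means empty.*

The counter $Z$ detects a lull in arrivals, while $X$ and $Y$ detect a stall in service. If $a>0$ and $b=d$, alarms have no effect, and the policy serves fast exactly when $\eta Q_t+Z_t\ge h$. At a given queue length, it therefore speeds up when recent arrivals have been *few*, since the customers present are then old.

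**PROPOSITION 4.3:** *For large $L$, the policy $\theta=\theta(E,L)$ is stable, and*
$$G_\theta\le G_*+cL^4e^{-EL},\qquad K_\theta\le cL^2e^{-T(E)L}.$$

**PROOF:** A calm slot has $Q\le q$, and all other slots use a rate of at least $b$. Hence
$$Q_t\le q+1+\max_{k\le t}\sum_{k\le j<t}(\xi_j-1\{V_j<b\}).$$
Also $Z_t=\max_{k\le t}\sum_{k\le j<t}g_p(\zeta_1/\nu_1,\xi_j)$. The maximal inequality for exponential martingales, applied backward from $t$, gives
$$\mathbb P(Z_t\ge z)\le e^{-z},\qquad \mathbb P(R_t\ge z)\le e^{\beta-z}. \tag{4.2}$$
In particular, the policy is stable.

A run of slots that are not calm starts with at most $q+1=O(L)$ customers, never empties, and has drift at most $p-b<0$. Hoeffding's inequality, summed over the starting slot, gives
$$\mathbb P(\text{no calm slot in }[t-L^2,t])\le e^{-cL^2}. \tag{4.3}$$
This event may be ignored below.

*The service cost.* Suppose an alarm is in force in slot $t$. Then there are slots $s<k\le u$ in $[t-L^2,t]$, with rate at least $b$ between $s$ and $u$, such that
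$$Z_s+\sum_{s<j<u}g_b(\zeta_1/\kappa_1,\sigma_j)\ge h\quad\text{or}\quad R_k+\sum_{k\le j<u}g_b(\zeta_2/\kappa_2,\sigma_j)\ge h .$$
Apply (4.2) and Lemma 4.1, and sum over $(s,u)$ and over $(k,u)$. The probability is at most $cL^4e^{-h}$.

Now let $a>0$, $t\ge L^2$, and $Q_t=0$. The probability that this occurs with the preceding $L^2$ slots all calm is at most $e^{-cL^2}$, because $a<p$. Otherwise, let $s$ be the last of these slots that is not calm. Then
$$Z_s+\eta\sum_{s<j<t}(1\{V_j<a\}-\xi_j)\ge Z_s+\eta(Q_s-1)\ge h-\eta .$$
Summing over $s$, this has probability at most $cL^2e^{-h}$. Thus $U_\theta\le cL^4e^{-h}$, and Lemma 2.1 bounds $G_\theta$.

*Late customers.* Assume that $\Lambda_t$ occurs. Let $s$ be the last calm slot before $t+L$. Let $u$ be the first slot in $(s,t+L)$ in which an alarm rings, or $u=t+L$ if there is none. The rate is $b$ on $(s,u)$ and $d$ on $[u,t+L)$.

Either $u-1=s$, or slot $u-1$ is not calm and has no alarm. In the latter case the counters rise by a bounded amount in that slot. In both cases,
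$$Y_u\le h+O(1),\qquad\text{and}\qquad X_u\le h+O(1)\ \text{ if }Q_s\ge1. \tag{4.4}$$

There are three cases. In Case $i$ we write $(\zeta,\kappa,\nu)$ for $(\zeta_i,\kappa_i,\nu_i)$ and put $M=T_i(E)+(\nu-1)E$. We find $W$ and $W'$ with
$$W\le h+O(1),\qquad \kappa W+W'\ge LM-\zeta q-O(1). \tag{4.5}$$
Subtracting $(\kappa-1)W$ then gives
$$W+W'\ge LT_i(E)-O(1). \tag{4.6}$$

*Case 1: $s\ge t$.* By (1.1), $Q_s>\xi[t,s)+\sigma[s,t+L)$. Thus $s$ is calm and nonempty, so $a>0$ and $Q_s<q-Z_s/\eta$. Take
$$W=X_u=Z_s+\sum_{s<j<u}g_b(\zeta/\kappa,\sigma_j),\qquad W'=\sum_{u\le j<t+L}g_d(\zeta,\sigma_j).$$
Since $Z_s\ge\sum_{t\le j<s}g_p(\zeta/\nu,\xi_j)$, we have
$$\begin{aligned}\nu Z_s+\kappa(W-Z_s)+W'&\ge(L-1)M-\zeta\big(\xi[t,s)+\sigma[s+1,t+L)\big)\\&\ge(L-1)M-\zeta q+\zeta Z_s/\eta .\end{aligned}$$
The terms in $Z_s$ cancel, because $\nu=\kappa+\zeta/\eta$. With (4.4), this gives (4.5).

*Case 2: $s<t<u$.* Take $W=R_t+\sum_{t\le j<u}g_b(\zeta/\kappa,\sigma_j)$, and take $W'$ as in Case 1. Then $W\le Y_u$. We have $\sigma[t,t+L)<Q_t\le q+R_t/\beta$ and $\zeta\le\kappa\beta$. Hence
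$$\kappa W+W'\ge\kappa R_t+LM-\zeta\,\sigma[t,t+L)\ge LM-\zeta q .$$

*Case 3: $u\le t$.* Let $k=u$ if $Q_u\le Q_t$, and let $k=t$ otherwise. By (4.3), we may assume that $k\ge t-L^2$. Take
$$W=R_k,\qquad W'=\delta\sum_{k\le j<t}(\xi_j-\sigma_j)+\sum_{t\le j<t+L}g_d(\zeta,\sigma_j).$$
Then $W\le R_u\le Y_u$. The first term of $W'$ is $\delta(Q_t-Q_k)\ge0$. Moreover,
$$\sigma[t,t+L)<q+R_k/\beta+(Q_t-Q_k).$$
Since $\zeta\le\min(\kappa\beta,\delta)$, we again obtain (4.5).

In each case, the indices appearing in $W+W'$ have $O(L^2)$ possible values. For fixed values, $W+W'$ is one of $Z_s,R_t,R_k$ plus a sum of later terms to which Lemma 4.1 applies. By (4.2) and (4.6), $\mathbb P(\Lambda_t)\le cL^2e^{-T(E)L}$. ■

**PROOF OF THEOREM 2.2:** By Lemma 2.1, $E$-admissible policies have $U_\theta\le ce^{-EL}$. Proposition 3.2 shows that the upper limit is at most $T(E)$. By Proposition 4.3, the policy $\theta(E+\varepsilon,L)$ is $E$-admissible for large $L$, so the lower limit is at least $T(E+\varepsilon)$. Let $\varepsilon\downarrow0$. ■

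## 5. AGE RULES AND QUEUE LENGTH RULES

Put $H_t=w$ if the oldest customer present at the start of slot $t$ arrived in slot $t-w$. Put $H_t=0$ if the system is empty. An *age rule* draws $r_t$ from a distribution that depends only on $H_t$. A *queue length rule* draws it from a distribution that depends only on $Q_t$. The rules may depend on $L$ and need not be monotone.

Define $T_H(E)$ and $T_Q(E)$ as $\limsup_L -L^{-1}\log\inf K_\theta$, with the infimum taken over the $E$-admissible rules of the respective kind.

If $a=0$ and $b=d$, then serving at full speed minimizes both costs, and there is nothing to control. In every other case, both classes fall short of $T$ on an interval.

**THEOREM 5.1:** *Assume (R). For every $E>0$,*
$$T_H(E)=\max\Big\{0,\ \ \bar\beta\Big(1-\frac E{\bar\eta}\Big),\ \ E+\bar\delta\Big(1-\frac E{\bar\eta}-\frac E{\bar\beta}\Big)\Big\}. \tag{5.1}$$
*If $a>0$, then $T_H(E)<T(E)$ for all $E<\eta p$. If $a=0$ and $b<d$, then $T_H(E)<T(E)$ for all $E<\bar\beta$.*

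**PROOF:** Under an age rule, the arrivals that follow the oldest customer have not influenced the history of $H$. Conditionally on that history, they are still independent Bernoulli($p$) variables. Hence $H$ is an irreducible Markov chain, and $\mathbb P(\Lambda_t)=p\,\mathbb P(H_{t+L}>L)$. If the chain is not positive recurrent, then $K_\theta=p$.

Otherwise, let $\pi$ be the steady-state distribution and $\rho_w$ the mean rate in state $w$. The flow from $w$ to $w+1$ is $f_w=(1-\rho_w)\pi_w$ for $w\ge1$, and $f_0=p\pi_0$. Equating it to the downward flow across the same cut gives
$$f_w=\sum_{k>w}\pi_k\rho_k(1-p)^{k-w}=(1-p)(\pi_{w+1}\rho_{w+1}+f_{w+1})=(1-p)\pi_{w+1}.$$
Thus $\pi_1/\pi_0=p/(1-p)$, and $\pi_{w+1}/\pi_w=(1-\rho_w)/(1-p)$ for $w\ge1$. The rates $a>0$, $b$, and $d$ give the ratios $e^{\bar\eta}$, $e^{-\bar\beta}$, and $e^{-\bar\delta}$.

Use rate $a$ for the first $EL/\bar\eta$ ages, rate $b$ for the next $EL/\bar\beta$, and rate $d$ thereafter. This rule has $U_\theta\le ce^{-EL}$, and its exponent is the right side of (5.1). Replacing $E$ by $E+\varepsilon$ proves the lower bound on $T_H$.

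Conversely, take an $E$-admissible rule with $K_\theta\le p/2$. Some $w^*\le L$ has $\pi_{w^*}\ge1/(2L+2)$. By Lemma 2.1, every $w$ with $\pi_w\ge e^{-(E-\varepsilon)L}$ has $a-o(1)\le\rho_w\le b+o(1)$. If $a>0$, then also $\pi_0\le ce^{-EL}$. It follows that $w^*\ge(E-\varepsilon)L/\bar\eta-o(L)$.

Beyond $w^*$, the sequence $\log\pi_w$ falls by at most $\bar\beta+o(1)$ per step while it exceeds $-(E-\varepsilon)L$. Afterward it falls by at most $\bar\delta$ per step. A possible first step from $w=0$ contributes only $O(1)$. Since $K_\theta\ge p\pi_{L+1}$, letting $\varepsilon\downarrow0$ proves (5.1).

The two nonzero entries in (5.1) are $M-(M/\bar\eta+M/\bar\beta-1)E$, with $M=\bar\beta$ and $M=\bar\delta$. To compare them with $T$, we use
$$\bar\eta/\eta<p<\bar\beta/\beta\le\bar\delta/\delta. \tag{5.2}$$
The first inequality applies when $a>0$, and the last is strict when $b<d$. Indeed, the three ratios are the averages of $e^s/(1+e^s)$ between the log odds of $p$ and those of $a$, $b$, and $d$.

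Let $a>0$. By Lemma 2.4(ii), $T(E)>0$ for $E<\eta p$. For each value of $M$, we make the following choices in (2.3) and apply (5.2).

- For $T_1$, take $\kappa=M/\bar\beta$ and $\zeta=M\eta/\bar\eta$. Then $\nu=M/\bar\eta+M/\bar\beta$, and all three entries of the minimum exceed $M$. For the first entry, use $\zeta/\nu<\eta$ and the strict concavity of $\varphi_p$.
- For $T_2$, take $\kappa=M/\bar\beta$ and $\zeta=\kappa\beta$. The minimum is at least $M$, and $\nu<M/\bar\eta+M/\bar\beta$.
- For $T_3$, take $(\zeta,\kappa)=(\beta,1)$ or $(\delta,\delta/\beta)$, respectively. Then $\varphi_d(\zeta)\ge M$, and $\nu<M/\bar\eta+M/\bar\beta$.

Hence $T>T_H$.

Finally, let $a=0$, $b<d$, and $E<\bar\beta$. The largest entry in (5.1) is the one with $M=\bar\delta$. The above choice for $T_3$ still gives a strict inequality. The choice for $T_2$ has $\varphi_d(\kappa\beta)>\kappa\bar\beta$. We may therefore increase $\kappa$ slightly, which raises the value $\kappa\bar\beta-(\kappa-1)E$. ■

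We do not determine $T_Q$ for every $E$. The next theorem decides whether the queue length suffices for small $E$, apart from a boundary case, and it exhibits intervals on which it does not suffice. Put $a^\circ=a$ if $a>0$, and $a^\circ=b$ if $a=0$.

**THEOREM 5.2:** *Assume (R).*

(i) *For every $E>0$, we have $T_Q(E)\le-\log[(1-p)(1-b)]$.*

(ii) *If $(1-a^\circ)(1-p)^2<1-d$, then $T_Q(E)=T(E)$ for all small $E$. If $(1-a^\circ)(1-p)^2>1-d$, then $T_Q(E)<T(E)$ for all small $E$.*

(iii) *If $a=0$ and $b<d$, then $T_Q(E)=\bar\beta<T(E)$ for $\beta p<E<\bar\beta$.*

(iv) *If $a>0$, then $T_Q(E)<T(E)$ for all $E<\eta p$ sufficiently close to $\eta p$.*

The bound in (i) does not involve $d$, whereas $T(0+)=\bar\delta\to\infty$ as $d\uparrow1$. Thus the ratio $T/T_Q$ can be arbitrarily large.

**PROOF:** If the chain $Q$ is not positive recurrent, then $K_\theta=p$. We may therefore work in steady state. Let $\rho_n$ be the mean rate in state $n$, with $\rho_0=0$. Then
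$$\pi_n\,p(1-\rho_n)=\pi_{n+1}(1-p)\rho_{n+1}. \tag{5.3}$$
A customer is late if its arrival raises the queue to some $n\ge2$ and nothing happens in the next $L-1$ slots. By (5.3),
$$K_\theta\ge c\sum_{n\ge2}\pi_n[(1-p)(1-\rho_n)]^L. \tag{5.4}$$

*Proof of (i).* We have $\pi\{n\ge2\}\ge p^2(1-d)$. Lemma 2.1 gives $\pi\{\rho_n>b+\varepsilon\}\le ce^{-EL}/\varepsilon$. Now apply (5.4).

*Proof of (ii), second claim.* If $a=0$, the claim follows from (i) and Lemma 2.4(i). If $a>0$, choose $a'\in(a,p)$ with $(1-a')(1-p)^2>1-d$, and let $E$ be small. Take a sequence of rules realizing $T_Q(E)$.

Suppose that $\pi\{n\ge2:\rho_n<a'\}\ge e^{-EL}$ infinitely often. Then (5.4) gives
$$T_Q(E)\le E-\log[(1-p)(1-a')]<T(E).$$
Otherwise $\pi\{\rho_n<a'\}\le ce^{-EL}$ for large $L$, because $\pi_1\le c\pi_0\le ce^{-EL}$. Setting $r_t=\rho_{Q_t}$ does not change the law of $(\xi,\sigma)$. Apply Proposition 3.2 and Lemma 2.4(i) with $a'$ and $\min(b+\varepsilon,d)$ in place of $a$ and $b$, and let $\varepsilon\downarrow0$. With $\eta'<\eta$ formed from $a'$, this gives
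$$T_Q(E)\le\bar\delta-(\delta/\eta'+\delta/\beta-1)E<T_0(E)=T(E).$$

*Proof of (ii), first claim.* Let $h=EL$, $q=h/\eta$, and $q'=q+h/\beta$. In a nonempty system, use rate $a$ below $q$, rate $b$ on $[q,q')$, and rate $d$ from $q'$ on. By (5.3), $U_\theta\le ce^{-h}$. Also, since $\beta\le\delta$, the variable $W=h+\delta(Q_0-q')$ satisfies $\mathbb P(W\ge z)\le ce^{-z}$ for all $z$.

Assume that $\Lambda_0$ occurs. If $Q\ge q'$ throughout $[0,L)$, then $W+\sum_{j<L}g_d(\delta,\sigma_j)\ge LT_0(E)$. By Lemma 4.1, this has probability at most $ce^{-T_0(E)L}$.

Otherwise, let $k$ and $l$ be the first and last slots in $[0,L)$ with $Q<q'$. By (1.1), we have $\xi[0,l)<q'$ and $\sigma[k,L)<q'$, and the system is never empty on $[0,L)$. By hypothesis, we may fix $x$ so large that
$$M=\min\{\bar\delta+\varphi_p(x),\ \varphi_p(x)+\varphi_{a^\circ}(x),\ \varphi_d(x)\}>\bar\delta .$$
The sum
$$W+\sum_{j<k}g_d(\delta,\sigma_j)+\sum_{j<l}g_p(x,\xi_j)+\sum_{k\le j<l}g_{a^\circ}(x,\sigma_j)+\sum_{l<j<L}g_d(x,\sigma_j)$$
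is at least $(L-1)M-(\delta+2x)q'$. For small $E$ and large $L$, this exceeds $\bar\delta L$. Applying Lemma 4.1 for each $(k,l)$ gives $K_\theta\le cL^2e^{-T_0(E)L}$. Replace $E$ by $E+\varepsilon$ and use Lemma 2.4(i).

*Proof of (iii).* The constant rate $b$ has cost $G_*$ and exponent $\bar\beta$. By Lemma 2.4(iii), it remains to show that $T_Q(E)\le\bar\beta$.

Fix $p<x<x'<E/\beta$. Since $\sum\pi_n\rho_n=p$, Lemma 2.1 gives $\pi_0=1-p/b+o(1)$. It also gives $|\rho_n-b|\le ce^{-EL}/\pi_n$ for $n\ge1$. Combine this with (5.3) and the crude bound $\pi_{n+1}\ge c\pi_n$. By induction, uniformly for $1\le n\le x'L$,
$$\pi_n=(1+o(1))\frac{\pi_0e^{-\beta n}}{1-b},\qquad |\rho_n-b|\le ce^{-(E-\beta x')L}.$$

Take $r_t=\rho_{Q_t}$ and start from $Q_0=\lfloor xL\rfloor$. Force an arrival and run the phase $(p,b,p)$ with length $1$. With $\tilde{\mathbb P}$-probability tending to $1$, we have $\sigma_j=1\{V_j<b\}$ throughout, the queue stays within $o(L)$ of $xL$, and $\sigma[0,L)=pL+o(L)<Q_0$. By (3.1), $T_Q(E)\le\beta x+I_b(p)$. Let $x\downarrow p$.

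*Proof of (iv).* By (5.3), the probability of a path is unchanged if time is reversed and arrivals are exchanged with services. Hence
$$\sigma[0,L)\text{ is binomial}(L,p)\text{ and independent of }Q_L. \tag{5.5}$$
Lemmas 2.1 and 3.1 give, for each $y\ge0$,
$$\pi\{n\le yL\}\le e^{-(E-\eta y)L+o(L)}. \tag{5.6}$$

By Lemma 2.4(ii), we may write $E=I_p(m)+\eta m$ with $m<p$ and $T=T(E)=I_p(m)>0$. Suppose that $K_\theta\le e^{-TL+o(L)}$ along a sequence of $E$-admissible rules.

Choose $\varepsilon\in(0,1)$ with $-\varepsilon\log(1-d)<T$, and choose $p(1-\varepsilon)<x<x'<p$. We claim that $\pi\{n\le xL\}>p/2$ for large $L$. If not, let $k=\lfloor(1-\varepsilon)L\rfloor$. With probability at least $p/2-o(1)$, we have $\xi_0=1$ and $Q_k>xL>\xi[0,k)$, so that $\sigma[0,k)<Q_0$. If no service follows before time $L$, then $\Lambda_0$ occurs. Thus $K_\theta\ge c(1-d)^{\varepsilon L}$, a contradiction.

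Choose $u\in(m,p)$ with $u-m\le x'-x$ and $\eta(u-m)\le I_p(x')$. By the claim, the event
$$B=\{Q_0\le xL,\ \xi_0=1,\ \xi[0,L)\le uL\}$$
has probability $e^{-I_p(u)L+o(L)}$. On $B\setminus\Lambda_0$, we have $Q_L\le uL$ and $\sigma[0,L)\le(x+u)L-Q_L$. Hence either $Q_L\le mL$, or both $Q_L\le uL$ and $\sigma[0,L)\le x'L$. By (5.5) and (5.6),
$$\mathbb P(B)\le K_\theta+e^{-(E-\eta m)L+o(L)}+e^{-(E-\eta u+I_p(x'))L+o(L)}\le e^{-TL+o(L)}.$$
This is impossible, because $I_p(u)<T$. ■

## 6. COP WITHOUT THE STABILITY REQUIREMENT

A late customer is charged only once, so a feasible policy for COP need not be stable. Let $E_c$ be the unique solution of $T(E)=E$. By Lemma 2.4(i), $0<E_c\le\bar\delta$.

**THEOREM 6.1:** *Assume (R).*

(i) *If stability is dropped from the definition of $K_L(E)$, then $-L^{-1}\log K_L(E)\to\max\{T(E),E_c\}$.*

(ii) *Let $a>0$ and $0<S<E_c$. For all large $L$ and all $K\in[e^{-SL},p)$, COP is feasible, but no randomized stationary policy on the state space of [11] solves it.*

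**PROOF:** Let $a>0$ and $0<S<E_c$. At time $0$, decide with probability $e^{-SL}$ to use rate $a$ forever. Otherwise follow $\theta(E_c,L)$. Since $C(a)<G_*$, Proposition 4.3 shows that this policy $\psi$ satisfies, for large $L$,
$$K_\psi\le pe^{-SL}+cL^2e^{-E_cL}\le e^{-SL},$$
$$G_\psi\le G_*+cL^4e^{-E_cL}-(G_*-C(a))e^{-SL}<G_* .$$
With Theorem 2.2, this gives the lower bound in (i) when $a>0$. When $a=0$, Lemma 2.4(iii) gives $T\ge\bar\beta=E_c$, so Theorem 2.2 suffices.

For the upper bound, suppose that $G_\theta\le G_*+e^{-EL}$ and $K_\theta\le e^{-S'L}$ along a sequence, where $S'>\max\{T(E),E_c\}$. By (2.1), $U_\theta\le ce^{-\min(E,S')L}$. Proposition 3.2 then gives
$$S'\le\max\{T(E),T(S')\}\le\max\{T(E),E_c\},$$
a contradiction.

For (ii), take a randomized stationary policy. Every state leads to the empty state. Suppose that the empty state is not positive recurrent. Then the finite set of states with $Q\le L$ has long-run frequency $0$, so $K_\theta=p$ and the policy is infeasible. If the empty state is positive recurrent, the policy is stable, and $G_\theta\ge G_*>G_\psi$. ■

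*Remark 6.2:* Proposition 7.2 and Theorem 4.3 of [11] together yield a randomized stationary solution whenever $(p/d)e^{-\bar\delta L}<K$. This inequality holds in the setting of Theorem 6.1(ii). Thus that proposition needs a further hypothesis when $a>0$. Its proof is omitted in [11], and the argument to which it refers uses a constraint cost that grows with the queue length. Our result concerns large $L$ and does not contradict the computations made there for $L=3$.

## 7. EXAMPLES

We take the arrival probabilities, rates, and costs of the five scenarios in [11, Table 4], and let $L$ grow. All five satisfy Assumption (R). The last column applies Theorem 5.2(ii).

| Scenario | $p$ | $a$ | $b$ | $d$ | $(1-a^\circ)(1-p)^2$ | $1-d$ | $T_Q=T$ for small $E$ |
|---|---|---|---|---|---|---|---|
| 1, 2 | 0.4 | 0 | 0.6 | 0.9 | 0.144 | 0.1 | no |
| 3 | 0.7 | 0.65 | 0.8 | 0.95 | 0.0315 | 0.05 | yes |
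| 4 | 0.75 | 0 | 0.8 | 0.95 | 0.0125 | 0.05 | yes |
| 5 | 0.85 | 0 | 0.9 | 0.98 | 0.00225 | 0.02 | yes |

In the lightly loaded system of Scenarios 1 and 2, we have $T(E)\approx1.792-2.21E$ and $T_H(E)\approx1.792-3.42E$ for small $E$. For every $E$, we have $T_Q(E)\le-\log0.24\approx1.427$. Thus, at an exponentially small excess cost, the single counter $Y$ and the alarm bit bring the decay factor per slot of deadline as close as desired to $1/6$. This is the factor for constant full speed. At such a cost, no queue length rule has a factor below $0.24$.

Scenario 3 has $a>0$. By Theorem 6.1, for its constraint $K=0.05$ and all sufficiently large $L$, COP has no randomized stationary solution.

## References

1. Atar, R., Dupuis, P., & Shwartz, A. (2003). An escape-time criterion for queueing networks: Asymptotic risk-sensitive control via differential games. *Mathematics of Operations Research* 28: 801–835.
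2. Bekker, R., Koole, G.M., Nielsen, B.F., & Nielsen, T.B. (2011). Queues with waiting time dependent service. *Queueing Systems* 68: 61–78.
3. Berry, R.A. & Gallager, R.G. (2002). Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory* 48: 1135–1149.
4. Hsu, J. & Burke, P.J. (1976). Behavior of tandem buffers with geometric input and Markovian output. *IEEE Transactions on Communications* 24: 358–361.
5. Kingman, J.F.C. (1964). A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60: 359–361.
6. Li, L. & Chen, W. (2024). A tractable approach for queueing analysis on buffer-aware scheduling. arXiv:2412.18812.
7. Luenberger, D.G. (1969). *Optimization by vector space methods.* New York: Wiley.
8. Neely, M.J. (2007). Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory* 53: 3095–3113.
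9. Neely, M.J. (2011). Opportunistic scheduling with worst case delay guarantees in single and multi-hop networks. Proceedings IEEE INFOCOM.
10. Page, E.S. (1954). Continuous inspection schemes. *Biometrika* 41: 100–115.
11. Sennott, L.I. (2001). Computing average optimal constrained policies in stochastic dynamic programming. *Probability in the Engineering and Informational Sciences* 15: 103–133.
12. Stolyar, A.L. & Ramanan, K. (2001). Largest weighted delay first scheduling: Large deviations and optimality. *Annals of Applied Probability* 11: 1–48.
13. Sukumaran, V.B. (2013). On the tradeoff of average delay, average service cost, and average utility for single server queues with monotone policies. Ph.D. thesis, Indian Institute of Science. arXiv:1503.06382.
14. Supittayapornpong, S. & Neely, M.J. (2015). Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers. arXiv:1501.03457.
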